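# Optimal Multi-View Active Learning in the Non-Realizable Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhou gave an $\widetilde O(\log\frac1\epsilon)$ label bound for two-view active learning with unbounded Tsybakov noise, assuming $\alpha$-expansion and two further conditions on the classifiers that the learner produces. We remove both conditions, require expansion only near the Bayes classifiers, and determine the minimax sample complexity. If the two Bayes classifiers coincide, the optimal number of labels depends on neither $\epsilon$ nor $\alpha$. If they may disagree on mass $\mu$, there is a sharp threshold at $r=\mu(1+\frac1{2\alpha})$. Above it, the number of labels is still independent of $\epsilon$. Below it, the additional cost has the exact order $\frac{V+\log(1/\delta)}{\epsilon}\sum_{j\le K}j^{-\lambda}$, where $V$ is the VC-dimension, $\lambda$ is the Tsybakov exponent and $K=\min\{r/\epsilon,\epsilon^{-1/(1+\lambda)}\}$.

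## 1 Introduction

An active learner chooses which instances of an unlabeled pool are to be labeled. Its *sample complexity* is the number of labels it needs to come within $\epsilon$ of the optimal error rate with probability $1-\delta$. With one view and unbounded Tsybakov noise, this number is polynomial in $1/\epsilon$ [5, 11].

Wang and Zhou [20] studied how a second view changes the picture. Their main result gives $\widetilde O(\log\frac1\epsilon)$ labels when the views share a Bayes classifier and three conditions hold. The first, *$\alpha$-expansion*, concerns the distribution. The other two concern the run of the algorithm. *Non-degradation* asks that retraining never hurts where the views already agree. The *$\beta$-condition* asks that the labels be unbalanced where the final classifiers disagree, and it is used to choose between two candidate outputs. Without non-degradation their stated bound is $\widetilde O(\frac1\epsilon)$. They give no lower bound.

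We ask what expansion achieves by itself. Write $d=V+\log\frac1\delta$, let $\lambda$ be the Tsybakov exponent, and let $\mu$ bound the mass on which the two Bayes classifiers disagree. Our contributions are as follows.

- We weaken $\alpha$-expansion to a *local* condition, imposed only within distance $\rho$ of the Bayes classifiers. The case $\rho=1$ is the condition of [20].

- For $\mu=0$ and $\lambda\ne2$, we prove that $O(d\rho^{-\max\{1,2/\lambda\}})$ labels suffice for *every* $\epsilon$, with neither non-degradation nor the $\beta$-condition. We prove a matching lower bound for small $\rho$ and $\epsilon$. At $\lambda=2$ the order is $d\rho^{-1}\log\frac1\rho$, up to a factor $\log\log\frac1\rho$.

- For $\mu>0$, we locate the accuracy at which this behavior ends, including its constant: it is $r=\mu(1+\frac1{2\alpha})$. For any fixed $\eta\in(0,1)$, accuracy $(1+\eta)r$ costs $O(d)$ further labels, while accuracy $(1-\eta)r$ costs $\Omega(d/r)$ as $r\to0$.

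- Below the threshold we find the further cost up to a constant factor, jointly in $V,\delta,\epsilon,\mu$ and $\alpha$. With $K=\min\{r/\epsilon,\epsilon^{-1/(1+\lambda)}\}$, it is
$$\frac d\epsilon\quad(\lambda>1),\qquad \frac d\epsilon\log(2K)\quad(\lambda=1),\qquad \frac d\epsilon K^{1-\lambda}\quad(\lambda<1).$$

These results count labels only. Our learners differ from those of [20]: they search over pairs of hypotheses and use the unlimited unlabeled pool freely. We make no claim about running time.

Section 2 reviews related work and Section 3 collects preliminaries. Section 4 defines local expansion. Upper and lower bounds are proved in Sections 5 and 6, respectively, and Section 7 concludes.

## 2 Related Work

For a single view, Castro and Nowak [5] proved polynomial lower bounds under the noise condition of Tsybakov [18]. Hanneke and Yang [11] showed that every VC class can be actively learned with $V\max\{\epsilon^{-1},\epsilon^{-2/(1+\lambda)}\}$ labels up to logarithmic factors, and gave refinements and lower bounds through the star number. Hanneke [9] obtained the optimal leading term for agnostic active learning. Hanneke, Wang and Xu [10] proved that the passive sample complexity is $\Theta(d\epsilon^{-(2+\lambda)/(1+\lambda)})$.

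The two-view model is due to Blum and Mitchell [4]. Muslea et al. [15] used it for active learning, Balcan et al. [3] introduced expansion, and Wang and Zhou [19, 20] analyzed active learning under expansion. Later work treats co-training with insufficient views [21] and pseudo-labeling under expansion [13, 22].

The use of agreement on unlabeled data to control error goes back to [2, 4, 8], and our Lemma 5 is an instance of it. Independence of $\epsilon$ at $\mu=0$ already follows by combining that idea with a single-view learner. The bound of [10] then gives $d\rho^{-1-2/\lambda}$ labels, and that of [11] gives $V\rho^{-\max\{1+1/\lambda,\,2/\lambda\}}$ up to logarithms. What is new here, to our knowledge, is the optimal count, the threshold $r$, the rate below it, and the matching lower bounds.

Several tools are borrowed. Repeated queries within the cells of a finite partition come from [11, 12], and learning separately on a small difficult region appears in [9, 10]. Discarding a coin when its random walk falls to zero is used in sequential search [6, 14]. Theorem 2 uses Jung's theorem in Hilbert space [17]. Our lower bounds build on the needle-in-a-haystack and change-of-measure arguments of [7, 11, 16]. No theorem of [20] is used in our proofs.

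## 3 Preliminaries

Let $\mathcal D$ be a distribution on $X\times\{0,1\}$, where $X=X_1\times X_2$. We identify a classifier with its positive set, and a subset of $X_v$ with its preimage in $X$. The error rate of $S$ is $R(S)$, and $\oplus$ denotes symmetric difference.

For $v=1,2$ let $\varphi_v(x_v)=\Pr(y=1\mid x_v)$. We call $w_v=|2\varphi_v-1|$ the *margin*. The Bayes classifier $S_v^*=\{\varphi_v\ge\frac12\}$ belongs to a known class $\mathcal H_v$ of VC-dimension at most $V$, where $V\ge1$. The excess error of $S\subseteq X_v$ is
$$\mathcal E_v(S)=R(S)-R(S_v^*)=\int_{S\oplus S_v^*}w_v ,$$
with integrals taken under the marginal of $\mathcal D$. Each view satisfies the Tsybakov condition
$$\Pr(w_v\le t)\le C_0t^\lambda\qquad(t>0)\tag{1}$$
with $C_0\ge1$ and $\lambda>0$. Put $k=1+1/\lambda$ and $C_1=1+C_0$. For all $t>0$ we have $\Pr(S\oplus S_v^*)\le\mathcal E_v(S)/t+C_0t^\lambda$, and hence
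$$\Pr(S\oplus S_v^*)\le C_1\mathcal E_v(S)^{1/k}.\tag{2}$$

As in [11, 20], the unlabeled pool is an infinite i.i.d. sequence. We assume standard Borel spaces and the usual measurability conditions. The pool then determines the marginal almost surely, so the learner can evaluate probabilities of sets and obtain a fresh labeled example from any set of positive mass.

Throughout, $0<\epsilon<1$, $0<\delta\le\frac14$ and $d=V+\log\frac1\delta$. Constants in $O,\lesssim,\asymp$ depend only on $C_0$, $\lambda$ and any subscript shown. A run that would exceed its label budget is stopped and counted as a failure. We drop the index $v$ when working in one view.

We use the following standard bound [1].

**Lemma 1.** *For a class of sets of VC-dimension at most $V$ and $n$ i.i.d. points, with probability at least $1-\delta$ all empirical frequencies are within $C\sqrt{d/n}$ of their probabilities. Here $C$ is an absolute constant.*

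**Lemma 2.** *Let $S^*\in\mathcal F\subseteq\mathcal H$, let $U$ be a set in the same view, and let $a>0$. With $O(d\Pr(U)^2/a^2)$ labels one can find, with probability at least $1-\delta$, a set $S\in\mathcal F$ with $\int_{U\cap(S\oplus S^*)}w\le a$.*

**Proof.** If $\Pr(U)\le a$, any $S$ will do. Otherwise minimize the empirical risk on a sample from $U$, and apply Lemma 1 to the error sets with accuracy $a/(2\Pr(U))$. ∎

A *trial* draws an instance $x$ from the marginal, queries some labels, and accepts or rejects $x$. Let $\nu(A)$ be the probability that $x$ lies in $A$ and is accepted. Let $\hat\nu(A)$ be the corresponding frequency in independent trials.

**Lemma 3.** *Let $0<a\le1$. Suppose that $\nu(X)\lesssim a$, and that a trial uses $O(\Lambda)$ labels in expectation and $O(\Lambda/a)$ labels always. Let $\mathcal A$ have VC-dimension at most $V$. With probability at least $1-\delta$, $O(d/a)$ trials and $O(d\Lambda/a)$ labels give $|\hat\nu(A)-\nu(A)|\le a/16$ for all $A\in\mathcal A$.*

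**Proof.** Run $n=\lceil C'd/a\rceil$ trials, of which $J$ accept. Bernstein's inequality gives $|J/n-\nu(X)|\lesssim\sqrt{ad/n}+d/n$, so $J\lesssim na$. Given $J>0$, the accepted points are i.i.d. with law $\nu/\nu(X)$. By Lemma 1,
$$\Big|\hat\nu(A)-\frac Jn\frac{\nu(A)}{\nu(X)}\Big|\lesssim\frac{\sqrt{Jd}}n\lesssim\sqrt{ad/n}\qquad(A\in\mathcal A).$$
Both errors are at most $a/32$ when $C'$ is large, and for $J=0$ the first bound alone suffices. By Bernstein's inequality again, the total number of labels is $O(n\Lambda+\frac\Lambda a\log\frac1\delta)$. Each of the three estimates is used with failure probability $\delta/3$. ∎

We will describe trials on a finite instance space, where an instance can be queried repeatedly with independent answers. Call a procedure *regular* if, for some $n$ not depending on the space, it draws at most $n$ instances, each from a law of density at most $n$ with respect to the marginal, and makes at most $n$ queries, all at drawn instances. Trials and the procedure of Lemma 2 are regular.

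**Lemma 4.** *Given a set $B$ in the view and $\zeta>0$, the learner can find a finite $\widetilde{\mathcal H}\subseteq\mathcal H$ with the following property. On the cells of the partition generated by $\widetilde{\mathcal H}$ and $B$ there is a label distribution $\widetilde{\mathcal D}$ such that:*

*(a) its Bayes classifier $\widetilde S$ lies in $\widetilde{\mathcal H}$, and $\Pr(\widetilde S\oplus S^*)\le\zeta$;*

*(b) it satisfies (1) with constant $2^{1+\lambda}C_0$, and $\mathcal E(G)\le\widetilde{\mathcal E}(G)+\zeta$ for every union of cells $G$;*

*(c) a regular procedure on $\widetilde{\mathcal D}$ can be simulated with total variation error at most $(n^2+n)\sqrt\zeta$.*

**Proof.** A VC class has a finite $\zeta$-net $\widetilde{\mathcal H}$ for the distance $\Pr(\cdot\oplus\cdot)$ [1]. Take $\widetilde S$ in it within $\zeta$ of $S^*$. Obtain $\widetilde{\mathcal D}$ by flipping the labels on $\widetilde S\oplus S^*$ and replacing each instance by its cell. This gives (a), and the new margin is $\widetilde w=\mathbf E[w\mid\text{cell}]$.

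In a cell with $\widetilde w\le t$, at least half of the mass has $w\le2t$. Also $\int_{G\oplus S^*}w\le\int_{G\oplus\widetilde S}\widetilde w+\zeta$. This gives (b).

Answer a query to a cell by the label of a fresh point of that cell. The cells in which $\widetilde S\oplus S^*$ has relative mass above $\sqrt\zeta$ have total mass at most $\sqrt\zeta$, so one is drawn with probability at most $n^2\sqrt\zeta$. A query to any other cell meets a flipped label with probability at most $\sqrt\zeta$. This gives (c). ∎

It is therefore enough to analyze regular single-view procedures on finite spaces. One runs them with half the desired accuracy and failure probability, and chooses $\zeta$ last.

## 4 Local $\alpha$-Expansion in the Non-realizable Case

When both views are involved, we write $S^\cap=S_1^*\cap S_2^*$.

**Definition 1.** Let $\alpha>0$ and $0<\rho\le1$. The distribution $\mathcal D$ is *$(\alpha,\rho)$-expanding* if
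$$\Pr(S_1\oplus S_2)\ge\alpha\Big(\Pr\big((S_1\cap S_2)\setminus S^\cap\big)+\Pr\big(S^\cap\setminus(S_1\cup S_2)\big)\Big)\tag{3}$$
for all $(S_1,S_2)\in\mathcal H_1\times\mathcal H_2$ with $\Pr(S_v\oplus S_v^*)\le\rho$ for $v=1,2$.

For $\rho=1$ this is $\alpha$-expansion with respect to $\mathcal H_1\times\mathcal H_2$ as defined in [20], for both equal and unequal Bayes classifiers.

The local version is much weaker. Suppose that $S_1^*=S_2^*$ and the classes are closed under complement, as halfspaces are. The pair of complements of the Bayes classifiers violates (3), so global expansion is impossible. Local expansion can hold for arbitrary classes. For example, let the views be independent given the Bayes label, and let each Bayes label have mass at least $p$. Within distance $p/2$, the conditional error rates $a,b$ relative to the Bayes label are at most $\frac12$, so $a(1-b)+b(1-a)\ge2ab$. Thus $\mathcal D$ is $(2,p/2)$-expanding.

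**Definition 2.** A distribution is *admissible* if it satisfies the assumptions of Section 3, is $(\alpha,\rho)$-expanding, and has $\Pr(S_1^*\oplus S_2^*)\le\mu$. The *minimax sample complexity* $N$ is the least $n$ with the following property. For all classes of VC-dimension at most $V$, some learner that knows the parameters and uses at most $n$ labels outputs $G_1,G_2\subseteq X$ with
$$R(G_v)\le R(S_v^*)+\epsilon\qquad(v=1,2),$$
with probability at least $1-\delta$ under every admissible distribution.

Our learners output $G_v\subseteq X_v$, while our lower bounds allow $G_v$ to use both views. For $\mu=0$, either output meets the goal of the main theorem of [20]. Set
$$r=\mu\Big(1+\frac1{2\alpha}\Big).$$

**Lemma 5.** *Let $\mathcal D$ be admissible. If $(S_1,S_2)$ satisfies (3) and $\Pr(S_1\oplus S_2)\le\mu$, then $\Pr(S_v\oplus T)\le2r$ for $v=1,2$ and each $T\in\{S_1^*,S_2^*,S^\cap\}$.*

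**Proof.** The set $(S_1\oplus S_2)\cup(S_1^*\oplus S_2^*)$ has mass at most $2\mu$. At any other point of $S_v\oplus T$, the classifiers $S_1,S_2$ agree with each other and disagree with $S^\cap$. By (3), such points have mass at most $\mu/\alpha$. ∎

## 5 Multi-view Active Learning with Local Expansion

For $\lambda\ne2$ put $\Phi(\rho)=\Phi^+(\rho)=\rho^{-\max\{1,2/\lambda\}}$. For $\lambda=2$ put
$$\Phi(\rho)=\frac1\rho\log\frac2\rho,\qquad \Phi^+(\rho)=\Phi(\rho)\log\log\frac{16}\rho .$$
Let $N_0=d\,\Phi^+(\rho)$ if $\rho<1$, and $N_0=0$ if $\rho=1$.

### 5.1 The Situation Where $S_1^*=S_2^*$

The learner in Table 1 spends labels only to enter the neighborhood in which expansion holds. We state it for general $\mu$, since it is also the first stage of the later learners.

> **Table 1: Multi-view active learning by localization and agreement**
>
> **Input:** the unlabeled pool, the classes and the parameters.
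>
> **Process:**
> 1. If $\rho<1$, use Lemma 6 in each view, with failure probability $\delta/4$, to find $B_v$ with $\Pr(B_v\oplus S_v^*)\le\rho/2$.
> 2. Let $\mathcal C$ consist of the pairs in $\mathcal H_1\times\mathcal H_2$ with $\Pr(S_1\oplus S_2)\le\mu$. If $\rho<1$, keep only those with $\Pr(S_v\oplus B_v)\le\rho/2$ for $v=1,2$.
>
> **Output:** any $(S_1,S_2)\in\mathcal C$.

**Lemma 6.** *In a single view, $O(d\,\Phi^+(\rho))$ labels suffice to find $B$ with $\Pr(B\oplus S^*)\le\rho$, with probability at least $1-\delta$.*

**Proof.** By Lemma 4 we take the space to be finite. Suppose that $W=B\oplus S^*$ has mass at most $\Delta\le1$. We show how to halve this bound.

Let $C_2=C_0\sum_{j\ge0}(j+2)^\lambda e^{-j^2}$, and let $I$ be the least integer with $C_22^{-I\lambda}\le\Delta/16$. Thus $2^{-I\lambda}\asymp\Delta$. For $0\le i\le I$ define
$$\ell_i=\begin{cases}4+i,&\lambda>2,\\ \log(16(I+1)),&\lambda=2,\\ 4+I-i,&\lambda<2.\end{cases}$$
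Then $\ell_i\ge1$ and $\sum_ie^{-\ell_i}\le\frac1{16}$.

A trial draws $x$ and runs stages $i=0,\dots,I$. Stage $i$ queries $\lceil2\cdot4^i\ell_i\rceil$ fresh labels of $x$. A label scores $+1$ if it contradicts $B$ and $-1$ otherwise. The trial rejects as soon as the mean score of a stage $i$ is at most $-2^{-i}$, and accepts if this never happens.

For $x\in W$ the expected score is $w(x)\ge0$. By Hoeffding's inequality, $x$ is rejected with probability at most $\sum_ie^{-\ell_i}\le\frac1{16}$. For $x\notin W$ the expected score is $-w(x)$, and stage $i$ is passed with probability at most $\exp(-(2^iw(x)-1)_+^2)$. By (1),
$$\mathbf E\exp\big(-(2^iw-1)_+^2\big)\le\sum_{j\ge0}e^{-j^2}\Pr(2^iw\le j+2)\le C_22^{-i\lambda}.$$
Hence $\nu(X)\le2\Delta$, and $|\nu(A)-\Pr(A\cap W)|\le\Delta/16$ for every $A$.

Stage $i$ is reached with probability $O(\Delta+2^{-i\lambda})=O(2^{-i\lambda})$. So a trial uses $O(\Lambda)$ labels in expectation, where
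$$\Lambda=\sum_{i=0}^I2^{(2-\lambda)i}\ell_i\lesssim\Delta\,\Phi^+(\Delta).$$
It never uses more than $O(\sum_i4^i\ell_i)=O(\Lambda/\Delta)$ labels. Apply Lemma 3 with $a=\Delta$ to $\mathcal A=\{B\oplus S:S\in\mathcal H\}$, which contains $W$. With $O(d\,\Phi^+(\Delta))$ labels we get $|\hat\nu(A)-\Pr(A\cap W)|\le\Delta/8$ on $\mathcal A$.

Let $\hat A\in\mathcal A$ minimize $\Pr(A)-2\hat\nu(A)$. Since $\Pr(A\oplus W)=\Pr(A)-2\Pr(A\cap W)+\Pr(W)$, we obtain $\Pr(\hat A\oplus W)\le\Delta/2$. Replace $B$ by $B\oplus\hat A$.

We may assume $\rho=2^{-J}$. Starting from any $B$, perform this step with $\Delta=2^j\rho$ and failure probability $2^{-j}\delta$, for $j=J,\dots,1$. The total cost is $O\big(\sum_j(d+j)2^{-j}\Phi^+(\rho)\big)=O(d\,\Phi^+(\rho))$. ∎

**Theorem 1.** *For every admissible distribution, the learner in Table 1 uses $O(N_0)$ labels. With probability at least $1-\delta/2$ its output satisfies*
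$$R(S_v)\le\min\{R(S_1^*),R(S_2^*),R(S^\cap)\}+2r\qquad(v=1,2).$$
*In particular, for $\mu=0$ it attains the Bayes error rate of the views exactly.*

**Proof.** Suppose that step 1 succeeds. Then $\mathcal C$ contains $(S_1^*,S_2^*)$. Every pair in $\mathcal C$ is within $\rho$ of this pair in both views, so it satisfies (3). Now apply Lemma 5 and $|R(S)-R(T)|\le\Pr(S\oplus T)$. ∎

Theorem 1 replaces the $\widetilde O(\log\frac1\epsilon)$ of [20] by a bound free of $\epsilon$ and $\alpha$, under weaker assumptions. Under the global expansion assumed there, no labels are needed at all.

### 5.2 The Situation Where $S_1^*\ne S_2^*$

Agreement alone gives accuracy $2r$. A few more labels gain a factor arbitrarily close to two.

**Theorem 2.** *If $0<\eta\le1$ and $\epsilon\ge(1+\eta)r$, then $N\lesssim N_0+d/\eta^4$.*

**Proof.** By Theorem 1 we may assume $r>0$. Run Table 1, suppose that step 1 succeeds, and fix a view. Let $\mathcal C_v$ be the projection of $\mathcal C$ to that view, and put
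$$\mathcal F=\{S\in\mathcal C_v:\Pr(S\oplus T)\le2r\text{ for all }T\in\mathcal C_v\}.$$
The learner knows $\mathcal F$. Its diameter is at most $2r$, and it contains $S_v^*$ by Lemma 5. Let $t=\eta/8$ and let $\mathcal N\subseteq\mathcal F$ be a finite $tr$-net.

For a probability vector $\pi$ on $\mathcal N$, put $p=\sum_S\pi_S\mathbf 1_S$ and
$$F(\pi)=\mathbf E[p(1-p)]=\tfrac12\sum_{S,T}\pi_S\pi_T\Pr(S\oplus T)\le r.$$
Choose $\pi$ to maximize $F$. The derivative of $F$ toward the point mass at $S$ equals $\mathbf E(\mathbf 1_S-p)^2-F(\pi)$, and it is nonpositive. Therefore
$$\mathbf E(\mathbf 1_S-p)^2\le r\qquad(S\in\mathcal N).\tag{4}$$

Let $U=\{t<p<1-t\}$. Since $F(\pi)\le r$, we have $\Pr(U)\le2r/t$. Outside $U$, predict by rounding $p$. Wherever this prediction differs from $S\in\mathcal N$, we have $|\mathbf 1_S-p|\ge1-t$. By (4) and the net property, it differs from $S_v^*$ on mass at most $r/(1-t)^2+tr$.

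Inside $U$, use Lemma 2 with $a=tr$ and failure probability $\delta/4$. This costs $O(d/t^4)$ labels. The total excess error is at most
$$r\big((1-t)^{-2}+2t\big)\le(1+5t)r\le\epsilon.\qquad∎$$

To go below $r$, the learner must search for the remaining errors. For $r>0$ define
$$K=\min\Big\{\frac r\epsilon,\ \epsilon^{-1/(1+\lambda)}\Big\},\qquad \Psi=\frac1\epsilon\sum_{j=1}^{\lceil K\rceil}j^{-\lambda}.$$

The search in Table 2 runs a random walk on the labels of each drawn instance. A misclassified instance survives with probability at least about its margin, which is its weight in the excess error. The second view has already bounded the mass of the errors, so small margins may be ignored. We exploit this by giving the walk a downward drift $\tau$, which quickly discards correctly classified noisy instances.

> **Table 2: Refinement of one view below the threshold**
>
> **Input:** $r_0\le1$ and $B_0$ with $\Pr(B_0\oplus S^*)\le r_0$.
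>
> **Process:** Set $G=B_0$ and $a=r_0$. While $a>\epsilon$:
> 1. Let $\Delta=\min\{r_0,C_1a^{1/k}\}$. Put $B=B_0$ if $\Delta=r_0$, and $B=G$ otherwise. Let $\mathcal F=\{S\in\mathcal H:\Pr(B\oplus S)\le\Delta\}$.
> 2. Let $\tau=a/(32\Delta)$, $\Lambda=1+C_0\sum_{j=1}^{\lceil1/\tau\rceil}j^{-\lambda}$ and $L=\lceil16\Lambda/a\rceil$.
> 3. Run the following trial as often as Lemma 3 requires. Draw $x$, and reject it if $x\in B\oplus G$. Otherwise start a walk at $0$. With probability $\tau$ a step is $-1$. With the remaining probability, query $x$ and step $+1$ if the label contradicts $B$, and $-1$ if not. Reject once a step ends at a position $\le0$. Accept if the walk survives $L$ steps.
> 4. Let $\hat A$ maximize $\hat\nu$ over $\{B\oplus S:S\in\mathcal F\}$, and put $U=\hat A\cup(B\oplus G)$.
> 5. Apply Lemma 2 to $\mathcal F$ and $U$ with accuracy $a/4$, obtaining $S$. Set $G=(S\cap U)\cup(B\setminus U)$ and halve $a$.
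>
> **Output:** $G$.

We need three classical facts about random walks.

**Lemma 7.** *Let $Z_t$ be a walk from $0$ with i.i.d. $\pm1$ steps of mean $u$, and let $T=\min\{t\ge1:Z_t\le0\}$. For every integer $L\ge1$,*
$$\Pr(T>L)\ge u,\qquad \mathbf E[T\wedge L]\le Lu_++3\sqrt L.$$
*If $u<0$, then also $\mathbf E[T\wedge L]\le1/|u|$.*

**Proof.** The maximum $M_n=\max_{0\le t\le n}Z_t$ grows by one at time $n$ exactly when $Z_n>Z_t$ for all $t<n$. Reversing the steps shows that this has probability $\Pr(T>n)$. So $\mathbf EM_n=\sum_{t=1}^n\Pr(T>t)$.

Since $\mathbf EM_n\ge nu$, letting $n\to\infty$ gives $\Pr(T=\infty)\ge u$. Doob's inequality gives $\mathbf E[T\wedge L]=1+\mathbf EM_{L-1}\le1+Lu_++2\sqrt L$. Finally, Wald's identity gives $u\,\mathbf E[T\wedge L]=\mathbf EZ_{T\wedge L}\ge-1$. ∎

**Theorem 3.** *For all $r>0$ and $\epsilon\in(0,1)$, we have $N\lesssim N_0+d\,\Psi$.*

**Proof.** Table 1 gives, in each view, a set $B_0$ within $2r$ of the Bayes classifier. By Lemma 4 we take the view to be finite, and we run Table 2 with $r_0=\min\{3r,1\}$. We show that, unless an estimate has failed, after step 1 of each round
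$$\mathcal E(G)\le a,\qquad\Pr(B\oplus S^*)\le\Delta,\qquad\Pr(B\oplus G)\le\Delta.\tag{5}$$
This holds in the first round. Assume it for the current round.

*The parameters.* From $a\le\Delta\le C_1a^{1/k}$ we get $\tau\le\frac1{32}$ and $a\lesssim\tau^{1+\lambda}$. Also $\Lambda\gtrsim\tau^{\lambda-1}$. Hence
$$(\Delta/a)^2\asymp\tau^{-2}\lesssim\Lambda/a\asymp L.\tag{6}$$

*The trials.* Let $W=(B\oplus S^*)\setminus(B\oplus G)$. The classifier $G$ is wrong on $W$, so $\int_Ww\le a$. Also $\Pr(W)\le\Delta$.

If a walk is run at $x\notin W$, its drift is $-(1-\tau)w-\tau\le-\max\{w,\tau\}$. By Lemma 7 and (1), such points contribute at most
$$\mathbf E\min\{1/w,1/\tau\}\le1+\sum_{j=1}^{\lceil1/\tau\rceil}\Pr(w\le1/j)\le\Lambda$$
to the expected number of steps. Acceptance takes $L$ steps, so
$$\nu(\overline W)\le\Lambda/L\le a/16.\tag{7}$$

For $x\in W$ the drift lies in $[w-2\tau,w]$. By Lemma 7, $x$ is accepted with probability at least $w-2\tau$. These points contribute at most $La+3\Delta\sqrt L$ expected steps, which is $O(\Lambda)$ by (6). It follows that $\nu(X)\lesssim\Lambda/L\lesssim a$. Thus Lemma 3 applies, and step 3 costs $O(d\Lambda/a)$ labels.

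*The new classifier.* The set $B\oplus S^*$ contains $W$ and is a candidate in step 4. Hence $\nu(\hat A)\ge\nu(W)-a/8$. With (7) this gives $\nu(W\setminus\hat A)\le3a/16$, and therefore
$$\int_{W\setminus\hat A}w\le\frac{3a}{16}+2\tau\Delta=\frac a4.$$
Outside $U$, the new classifier $G'$ is wrong exactly on $W\setminus\hat A$. Inside $U$, its excess error is at most $a/4$. So $\mathcal E(G')\le a/2$. As $\Pr(U)\le2\Delta$, step 5 costs $O(d\Lambda/a)$ labels by (6).

Moreover, $B\oplus G'\subseteq B\oplus S$ has mass at most $\Delta$. If the next round has $\Delta=r_0$, then so did this one, both use $B=B_0$, and (5) persists. Otherwise the next round uses $B=G'$, and (5) follows from (2).

*The total cost.* Every round has $a>\epsilon$, so $1/\tau\lesssim K$ and $\Lambda\lesssim\epsilon\Psi$. The $j$-th round from the end has $a>2^{j-1}\epsilon$. Give it failure probability $2^{-j}\delta/8$. The total number of labels is $O\big(\sum_j(d+j)2^{-j}\Psi\big)=O(d\,\Psi)$. ∎

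For $\lambda<1$ and $\epsilon\le r\le\epsilon^{1/k}$, the cost $d\,\Psi$ has order $d\,r^{1-\lambda}\epsilon^{\lambda-2}$. This is the single-view rate $d\epsilon^{-2/(1+\lambda)}$ multiplied by $(r/\epsilon^{1/k})^{1-\lambda}$. Under heavy noise, the second view therefore still gives a polynomial saving below the threshold.

## 6 Lower Bounds for Multi-view Active Learning

Both lower bounds reduce from a search problem. There are $m$ blocks, each with cells $1,\dots,M$ of margins $\gamma_1,\dots,\gamma_M\in(0,1)$. An unknown $\theta\in[M]^m$ marks one cell in each block. A query to cell $(b,i)$ returns $1$ with probability $(1+\gamma_i)/2$ if $i=\theta_b$, and with probability $(1-\gamma_i)/2$ otherwise. Put
$$\kappa_i=\gamma_i\log\frac{1+\gamma_i}{1-\gamma_i},\qquad H=\sum_{i=1}^M\frac1{\kappa_i},\qquad\pi_i=\frac1{H\kappa_i},\qquad\Pi=\pi^{\otimes m}.$$
Here $\kappa_i$ is the Kullback–Leibler divergence between the two answer laws. For $\gamma_i\le\frac12$ it lies in $[2\gamma_i^2,3\gamma_i^2]$.

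**Lemma 8.** *Suppose that an algorithm makes at most $n$ queries and outputs sets $O_b\subseteq[M]$ with $\pi(O_b)\le\xi$. Call $b$ a hit if $\theta_b\in O_b$.*

*(a) If $n\le\xi^3mH$ and $\theta\sim\Pi$, the expected number of hits is at most $3\xi m$.*

*(b) If for every $\theta$ there are at least $8\xi m$ hits with probability at least $1-\delta$, then $n\ge H\max\{\xi^3m,\frac38\log\frac1\delta\}$.*

**Proof.** (a) At most $\xi m$ blocks receive more than $\xi^2H$ queries. Fix $b$ and the other coordinates of $\theta$. Stop the algorithm, with $O_b=\emptyset$, just before it would exceed $\xi^2H$ queries in block $b$.

Let $P_i$ be the law of this stopped run when $\theta_b=i$, and $P_0$ its law when block $b$ has no marked cell. With $n_i$ counting the queries to $(b,i)$, the chain rule gives
$$\sum_i\pi_i\,\mathrm{KL}(P_0\|P_i)=\sum_i\pi_i\kappa_i\,\mathbf E_0n_i\le\xi^2.$$
By the inequalities of Pinsker and Jensen, $\sum_i\pi_iP_i(i\in O_b)\le\mathbf E_0\pi(O_b)+\xi\le2\xi$. Sum over $b$ and add the at most $\xi m$ heavily queried blocks.

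(b) The expected number of hits is at least $6\xi m$, so (a) gives $n>\xi^3mH$.

Now draw $\theta\sim\Pi$, and compare the run in which no cell is marked with the true run. The divergence of the first joint law from the second is at most $n/H$, by the same calculation. Having fewer than $8\xi m$ hits has probability at least $\frac78$ under the first law, by Markov's inequality, and at most $\delta$ under the second. Data processing gives
$$n/H\ge\tfrac78\log\tfrac1\delta-\log2\ge\tfrac38\log\tfrac1\delta.\qquad∎$$

In the distributions below, neither the marginal nor the labels outside the cells depend on $\theta$. A search algorithm can therefore simulate the whole pool and run any active learner, using at most one query per label.

### 6.1 The Situation Where $S_1^*=S_2^*$

Local expansion forces the possible targets to be well separated. We first show that the search remains hard on a suitable error-correcting code.

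**Lemma 9.** *There are absolute constants $Q_0,c>0$ such that the following holds. Let $m\ge128$, $Q\ge Q_0$ and $Q^{-4}\le\pi_i\le Q^{-1}$ for all $i$. Then there is $\Theta\subseteq[M]^m$, any two of whose words differ in more than $m/2$ places, such that identifying every $\theta\in\Theta$ with probability at least $\frac34$ requires $cmH$ queries.*

**Proof.** Draw $J=\lceil Q^{m/8}\rceil$ independent words from $\Pi$. Two of them agree in at least $m/2$ places with probability at most $2^mQ^{-m/2}$. For large $Q_0$, a union bound gives the distance property with probability at least $\frac34$.

The sets $\{\theta:\sum_ba_{b,\theta_b}>t\}$, with real $a_{b,i}$ and $t$, are halfspaces in $mM\le mQ^4$ indicator coordinates. By Lemma 1, with probability at least $\frac34$ their frequencies among the words are within $\zeta=C'\sqrt{mQ^4/J}$ of their $\Pi$-probabilities, for an absolute constant $C'$. Fix $\Theta$ with both properties and put $\Gamma=Q^{m/32}$. Since $m\ge128$, for large $Q_0$ we have
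$$\Gamma(\zeta+1/J)\le C'\sqrt m\,Q^{2-m/32}+Q^{-3m/32}\le\tfrac18.$$

Let $\xi=10^{-3}$, and consider an algorithm with at most $\xi^3mH$ queries. Run it with $\theta\sim\Pi$, and let $\omega$ be its transcript, including its random choices. The likelihood factorizes over the blocks. So the posterior density with respect to $\Pi$ has the form $f_\omega(\theta)=\prod_bf_b(\theta_b)$, where $\sum_i\pi_if_b(i)=1$ and $0<f_b\le Q^4$.

The sets $O_b=\{i:f_b(i)>1/\xi\}$ satisfy $\pi(O_b)\le\xi$. By Lemma 8(a), with probability at least $\frac12$ there are at most $6\xi m$ hits. In that event $f_\omega(\theta)\le\xi^{-m}Q^{24\xi m}\le\Gamma$, for large $Q_0$. Hence
$$\mathbf E_\omega\int\min\{f_\omega,\Gamma\}\,d\Pi\ge\mathbf E_\omega\int f_\omega\mathbf 1[f_\omega\le\Gamma]\,d\Pi\ge\tfrac12.$$

The superlevel sets of $f_\omega$ are among the halfspaces above. Integrating over the levels shows that the average of $\min\{f_\omega,\Gamma\}$ over $\Theta$ is within $\Gamma\zeta$ of its $\Pi$-integral.

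Given $\theta$, the transcript has density $f_\omega(\theta)$ with respect to its law under $\theta\sim\Pi$. So the error probability of the output $\hat\theta$, averaged over $\Theta$, is
$$\mathbf E_\omega\frac1J\sum_{\theta\in\Theta\setminus\{\hat\theta(\omega)\}}f_\omega(\theta)\ge\frac12-\Gamma\zeta-\frac\Gamma J\ge\frac38>\frac14.$$
Take $c=\xi^3$. ∎

**Theorem 4.** *There is $\rho_0=\rho_0(\lambda)>0$ such that $N\gtrsim d\,\Phi(\rho)$ for all $\rho\le\rho_0$, $\epsilon\le(\rho/4)^k$, $\alpha>0$ and $\mu\ge0$.*

**Proof.** Let $x_1=x_2$. Give every cell mass $\rho/m$, and put the remaining mass on one point whose label is always $0$. Choose the margins in each block as follows.

- If $\lambda<2$, take $M=\lceil Q_0\rceil$ cells of margin $(M\rho)^{1/\lambda}$, and put $Q=M$.
- If $\lambda>2$, take $M=\lfloor2^{-\lambda}/\rho\rfloor$ cells of margin $\frac12$, and put $Q=M$.
- If $\lambda=2$, take $\lfloor4^{-j}/(2\rho)\rfloor$ cells of margin $2^{-j}$ for each $1\le j\le J=\lfloor\frac14\log_2\frac1\rho\rfloor$, and put $Q=\rho^{-1/2}$. Here $H\asymp J/\rho$, and $\pi_i\asymp4^j\rho/J$ at level $j$.

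For small $\rho_0$, each case satisfies (1) with constant $1$, has $H\asymp\Phi(\rho)$, and has $Q^{-4}\le\pi_i\le Q^{-1}$ with $Q\ge Q_0$. We may assume $Q_0\ge8$.

Let $S_\theta$ be the set of marked cells and $\mathcal H_1=\mathcal H_2=\{S_\theta:\theta\in\Theta\}$. We use either $m=1$ and $\Theta=[M]$ or, when $V\ge128$, $m=V$ and the code of Lemma 9. Each hypothesis has $m$ points, so the VC-dimension is at most $V$.

Distinct hypotheses are more than $\rho$ apart. Thus (3) is required only of the Bayes pair, for which both sides vanish, and the distribution is admissible. By (2) with $C_1=2$, excess error at most $(\rho/4)^k$ implies distance at most $\rho/2$ from $S_\theta$. A successful learner therefore identifies $\theta$.

For $m=1$, Lemma 8(b) with $O_1=\{\hat\theta\}$ and $\xi=\frac18$ gives $N\gtrsim H\log\frac1\delta$. This suffices when $V<128$. Otherwise Lemma 9 also gives $N\gtrsim HV$. ∎

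### 6.2 The Situation Where $S_1^*\ne S_2^*$

We now show that the constant in Theorem 2 and the rate in Theorem 3 are optimal. In the construction, the second view is a randomly erased copy of the first.

**Theorem 5.** *For each $\eta\in(0,1)$ there is $\epsilon_0=\epsilon_0(\eta,\lambda)>0$ such that $N\gtrsim_\eta d\,\Psi$ whenever $\epsilon\le\min\{(1-\eta)r,\epsilon_0\}$. This holds for $\rho=1$, and hence for every $\rho$.*

**Proof.** Put
$$m=V,\quad s=\frac\eta2,\quad E=\frac\epsilon{1-s},\quad\sigma=2^{-\lambda-2},\quad q=\frac1{1+2\alpha}.$$
Note that $1-q=2\alpha q$ and $(1-q)r=\mu$. Give cell $(b,i)$ mass $E/(m\gamma_i)$. Let $\Delta_-$ and $\Delta_+$ be the least and greatest values of $E/\gamma_i$. For every $\theta$, the marked cells have total mass in $[\Delta_-,\Delta_+]$.

*The margins.* We choose them so that:

(i) each margin value is used by at least $512/s^3$ cells of a block;

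(ii) the cells have total mass at most $\sigma/2$, and those of margin at most $t$ have mass at most $t^\lambda$;

(iii) $2\Delta_+-\Delta_-\le r$;

(iv) $H\gtrsim_\eta\Psi$.

Let $c'=c'(\eta,\lambda)\le\frac14$ be a sufficiently small positive constant.

**Case 1:** $c'K\ge2$. Let $J=\lfloor\log_2(c'K)\rfloor$ and $c_0=\sigma(1-2^{-\lambda})/2$. For $1\le j\le J$, take $\lfloor c_02^{-j(1+\lambda)}/E\rfloor$ cells of margin $2^{-j}$. Since $2^J\le c'\epsilon^{-1/(1+\lambda)}$, (i) holds for small $c'$. Level $j$ has total mass at most $c_02^{-j\lambda}$, which gives (ii). Next, $2\Delta_+\le4\epsilon c'K\le r$, which gives (iii). Finally $H\gtrsim\epsilon^{-1}\sum_{j=1}^J2^{j(1-\lambda)}\gtrsim_\eta\Psi$.

**Case 2:** $c'K<2$. Take $\lfloor\sigma(1-s)/(2E)\rfloor$ cells of margin $1-s$. Then (ii) holds, and (i) holds for small $\epsilon_0$. We have $\Delta_+=\Delta_-=\epsilon/(1-s)^2\le\epsilon/(1-\eta)\le r$. Also $H\gtrsim_\eta1/\epsilon\gtrsim_\eta\Psi$.

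*The two views.* Each view consists of the cells and three symbols $\mathsf p,\bot,\mathsf o$. When $x_1$ is a cell, the label follows the search problem. Independently of the label, $x_2=x_1$ with probability $q$, and $x_2=\bot$ otherwise. With $u=(1-q)(\Delta_+-\Delta_-)$, the other instances are as follows.

| $(x_1,x_2)$ | mass | label |
|---|---|---|
| $(\mathsf p,\mathsf p)$ | $u$ | $1$ |
| $(\mathsf p,\bot)$ | $u$ | fair coin |
| $(\bot,\bot)$ | $3\sigma$ | $0$ |
| $(\mathsf o,\mathsf o)$ | the rest | $0$ |

Let $S_\theta$ consist of $\mathsf p$ and the marked cells, and let $\mathcal H_1=\mathcal H_2=\{S_\theta:\theta\in[M]^m\}$. Every hypothesis contains $\mathsf p$ and exactly $m$ cells, so the VC-dimension is at most $m$.

*Admissibility.* By (i), $2u\le2\Delta_+$ is at most the mass of the cells. By (ii), the cells and $\mathsf p$ therefore have mass at most $\sigma$ in the first view. It follows that $\varphi_2(\bot)\le\frac14$. Also $\varphi_v(\mathsf p)\ge\frac34$ when $u>0$. So $S_\theta$ is the Bayes classifier in each view.

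Only cells can have margin below $\frac12$, and all points of margin below $1$ together have mass at most $4\sigma=2^{-\lambda}$. With (ii), this proves (1) with constant $1$.

The two Bayes classifiers disagree on $(\mathsf p,\bot)$ and on the erased marked cells. By (iii), this set has mass at most
$$u+(1-q)\Delta_+=(1-q)(2\Delta_+-\Delta_-)\le\mu.$$

Any pair $(S_1,S_2)$ of hypotheses disagrees on $(\mathsf p,\bot)$ and on the erased cells of $S_1$. Thus
$$\Pr(S_1\oplus S_2)\ge u+(1-q)\Delta_-=(1-q)\Delta_+=2\alpha q\Delta_+.$$
The two sets on the right of (3) lie in the unerased cells of $S_2$ and in the unerased marked cells, respectively. Each has mass at most $q\Delta_+$. Hence (3) holds for every pair.

*The reduction.* For an output $G\subseteq X$, put $z_{b,i}=\Pr(G\mid x_1=(b,i))$. The classifier $S_1^*$ is optimal even among classifiers that use both views, and
$$R(G)-R(S_1^*)\ge\frac Em\sum_{b,i}\big|z_{b,i}-\mathbf 1[i=\theta_b]\big|.$$
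Suppose that the left side is at most $\epsilon=(1-s)E$. Then $\sum_bz_{b,\theta_b}\ge sm$ and $\sum_{b,i}z_{b,i}\le2m$. Consequently the set $\{i:z_{b,i}\ge s/2\}$ contains $\theta_b$ for at least $sm/2$ blocks. It has more than $16/s^2$ elements for at most $sm/4$ blocks.

Let $O_b$ be this set if it has at most $16/s^2$ elements, and let $O_b=\emptyset$ otherwise. By (i), we always have $\pi(O_b)\le s/32$. A successful learner produces at least $sm/4$ hits. Lemma 8(b) with $\xi=s/32$, together with (iv), completes the proof. ∎

Combining the upper and lower bounds gives the minimax sample complexity.

**Corollary 1.** *Fix $\eta\in(0,1)$ and let $\epsilon\le\epsilon_0$.*

*(a) Under global $\alpha$-expansion ($\rho=1$), for every $\lambda>0$,*
$$N=0\ \text{ if }\epsilon\ge2r,\qquad N\lesssim_\eta d\ \text{ if }\epsilon\ge(1+\eta)r,\qquad N\asymp_\eta d\,\Psi\ \text{ if }\epsilon\le(1-\eta)r.$$

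*(b) If $\rho\le\rho_0$, $\epsilon\le(\rho/4)^k$ and $\lambda\ne2$, then*
$$N\asymp_\eta\begin{cases}d\,\Phi(\rho),&\epsilon\ge(1+\eta)r,\\ d\,(\Phi(\rho)+\Psi),&\epsilon\le(1-\eta)r.\end{cases}$$
*For $\lambda=2$ the same holds with $\Phi^+$ in place of $\Phi$ in the upper bounds.*

**Proof.** The upper bounds are Theorems 1–3. The lower bounds are Theorems 4 and 5, and where both apply we take the larger. ∎

For unequal Bayes classifiers, Wang and Zhou also use $R(S_1^*\cap S_2^*)$ as a benchmark. They state an $\widetilde O(\frac1\epsilon)$ bound for it under the $\beta$-condition [20, Theorem 9 of the arXiv version]. Expansion and the noise condition alone cannot give such a bound.

**Corollary 2.** *Fix $\alpha,\mu>0$, $\lambda<1$ and $\rho=1$. For all sufficiently small $\epsilon$, guaranteeing $R(G)\le R(S_1^*\cap S_2^*)+\epsilon$ with probability $1-\delta$ requires $\Omega_\alpha(d\,\epsilon^{-2/(1+\lambda)})$ labels in the worst case.*

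**Proof.** Use the construction of Theorem 5 with $\eta=q$, so that $s=q/2$, and with accuracy $\epsilon'=(1-s)\epsilon/s$, so that $E=\epsilon/s$. There $R(S^\cap)-R(S_1^*)=(1-q)E$. The guarantee therefore implies
$$R(G)-R(S_1^*)\le(1-2s)E+sE=\epsilon',$$
which is all that the reduction uses. For small $\epsilon$, the value of $\Psi$ at $\epsilon'$ has order $\epsilon^{-2/(1+\lambda)}$. ∎

## 7 Conclusion

Local expansion makes the sample complexity of two-view active learning independent of the accuracy, with no assumption on the behavior of the learner. This remains true down to the accuracy $\mu(1+\frac1{2\alpha})$ and no further. Below that threshold we have given the minimax rate up to constant factors.

Our bounds leave a $\log\log\frac1\rho$ gap at $\lambda=2$. They also do not determine the behavior as $\epsilon/r\to1$, or the optimal dependence on $\rho$ when $\epsilon>(\rho/4)^k$. A further question is whether these rates can be attained using only a risk minimizer for each view.

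## References

[1] M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[2] M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *Journal of the ACM*, 57(3), 2010.

[3] M.-F. Balcan, A. Blum, and K. Yang. Co-training and expansion: Towards bridging theory and practice. In *NIPS 17*, 2005.

[4] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

[5] R. M. Castro and R. D. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54(5):2339–2353, 2008.

[6] K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. In *COLT*, 2014. arXiv:1202.3639.

[7] S. Dasgupta. Coarse sample complexity bounds for active learning. In *NIPS 18*, 2006.

[8] S. Dasgupta, M. L. Littman, and D. McAllester. PAC generalization bounds for co-training. In *NIPS 14*, 2002.

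[9] S. Hanneke. Agnostic active learning is always better than passive learning. In *NeurIPS*, 2025.

[10] S. Hanneke, H. Wang, and M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

[11] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16:3487–3602, 2015.

[12] M. Kääriäinen. Active learning in the non-realizable case. In *ALT*, 2006.

[13] H. Lang, D. Sontag, and A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043, 2024.

[14] M. L. Malloy, G. Tang, and R. D. Nowak. The sample complexity of search over multiple populations. arXiv:1209.1380, 2012.

[15] I. Muslea, S. Minton, and C. A. Knoblock. Active + semi-supervised learning = robust multi-view learning. In *ICML*, 2002.

[16] M. Raginsky and A. Rakhlin. Lower bounds for passive and active learning. In *NIPS 24*, 2011.

[17] N. A. Routledge. A result in Hilbert space. *Quarterly Journal of Mathematics*, 3:12–18, 1952.

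[18] A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32(1):135–166, 2004.

[19] W. Wang and Z.-H. Zhou. On multi-view active learning and the combination with semi-supervised learning. In *ICML*, 2008.

[20] W. Wang and Z.-H. Zhou. Multi-view active learning in the non-realizable case. In *NIPS 23*, 2010. arXiv:1005.5581.

[21] W. Wang and Z.-H. Zhou. Theoretical foundation of co-training and disagreement-based algorithms. arXiv:1708.04403, 2017.

[22] C. Wei, K. Shen, Y. Chen, and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. In *ICLR*, 2021.
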